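# Master equations without the curse of dimensionality: optimal Monte Carlo complexity and efficient operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quasilinear PDEs on the space of probability measures on $\mathbb R^d$, with additive idiosyncratic and common noise. We prove that every Lipschitz solution can be evaluated to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2-\delta})$, for every $\delta>0$, on any time horizon, and with a constant independent of $d$. The exponent $2$ is optimal. If the coefficients can be approximated by small neural networks, the solution operator can be approximated by neural networks of size polynomial in $d$ and $1/\varepsilon$. For the master equation of mean field games with common noise, we prove the required dimension-free Lipschitz bound under either Lasry–Lions or displacement monotonicity. These infinite-dimensional nonlinear equations therefore have the same complexity exponent as a single Monte Carlo integral.

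## 1 Introduction

Neural networks are applied to PDEs in two situations where grids fail. In the first, the equation has many variables, and one faces the *curse of dimensionality* (CoD). In the second, the input is a function or a measure, and one faces the *curse of parametric complexity*: Lipschitz continuity of an operator does not give networks of size polynomial in $1/\varepsilon$ [2]. A central task of the theory is to find the structure in a PDE that removes these obstructions; see [3].

De Ryck and Mishra [1] showed how to transfer approximation bounds between fixed-time networks, physics-informed networks and neural operators. Their framework assumes that an efficient fixed-time approximation is already available. In high dimension they obtain one for linear Kolmogorov and semilinear heat equations. Their operator bounds for the latter use about $\varepsilon^{-d/r}$ sensors for $C^r$ data, so the smoothness has to grow with $d$. Two questions remain. Does regularity of the solution alone guarantee an efficient approximation for a large class of strongly nonlinear equations? Can both curses be removed at once?

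The *master equation* of mean field games [4, 5, 6] is a natural test. Its unknown $U(t,x,m)$ is the equilibrium cost of an agent at $x\in\mathbb R^d$ when the population has distribution $m$. It is both a nonlinear PDE in infinitely many variables and a solution operator $m\mapsto U(t,\cdot,m)$. Agents optimize against the future of the population, and that future is produced by their decisions. With common noise it is also random. The equation has been described as an extreme case of the CoD [7]. Outside models with a finite-dimensional reduction, we know of no method for continuous states and common noise on a general horizon whose cost is proven polynomial in $1/\varepsilon$, even for $d=1$.

We answer both questions for equations of this type.

- **A generic bound.** Every Lipschitz solution can be evaluated at cost $C\varepsilon^{-2-\delta}$, with $C$ independent of the dimension and of the noise intensities (Theorem 3.2). No smallness, ellipticity or higher regularity is assumed.
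- **Operator learning.** The solution operator has neural network approximations of size polynomial in $d$ and $1/\varepsilon$ (Theorem 3.5).
- **Mean field games.** Both results apply to monotone games with common noise on any horizon (Theorem 4.2).
- **Sharpness.** The exponent $2$ cannot be lowered, and without the structural hypotheses the cost can be exponential in $d$ (Proposition 4.3).

Complete proofs are in the supplementary material (**SM**).

## 2 Preliminaries

### 2.1 Setting

Let $\mathcal P$ be the probability measures on $\mathbb R^d$ with finite second moment, with the Wasserstein distance $W_2$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm. For a random vector, $\|\cdot\|$ is the $L^2$ norm.

The data are a horizon $T$, matrices $\sigma,\sigma_0\in\mathbb R^{d\times d}$, and functions
$$\varphi:\mathbb R^{2d}\to\mathbb R^{d_z},\qquad h=(b,f):\mathbb R^{d+q+d_z}\to\mathbb R^d\times\mathbb R^q,\qquad g:\mathbb R^{d+d_z}\to\mathbb R^q .$$
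For $u:[0,T]\times\mathbb R^d\times\mathcal P\to\mathbb R^q$ we write
$$z(x,m)=\int\varphi(x,y)\,m(dy),\qquad h^u(t,x,m)=(b^u,f^u)(t,x,m)=h\big(x,u(t,x,m),z(x,m)\big).$$
We study the system
$$\partial_tu+\mathcal Au+b^u\cdot\nabla_xu+\int b^u(t,y,m)\cdot D_mu(t,x,m,y)\,m(dy)+f^u=0,\qquad u(T,x,m)=g(x,z(x,m)).\tag{2.1}$$
Here $D_m$ is the Lions derivative, and with $a_0=\sigma_0\sigma_0^\top$ and $a=\sigma\sigma^\top+a_0$,
$$\mathcal Au=\tfrac12\operatorname{tr}(aD_x^2u)+\int\operatorname{tr}\big(\tfrac12aD_yD_mu+a_0D_xD_mu\big)\,dm+\tfrac12\iint\operatorname{tr}(a_0D_m^2u)\,dm\,dm .$$

We use only the integral form of (2.1). Let $W,B$ be independent Brownian motions and $Y=\sigma W+\sigma_0B$. If $u$ is continuous and Lipschitz in $(x,m)$, the *characteristics* from $(t,m)$ are defined by
$$X_s(x)=x+\int_t^sb^u(r,X_r(x),m_r)\,dr+Y_s-Y_t,\qquad m_s=\operatorname{Law}(X_s(\eta)\mid B),\tag{2.2}$$
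where $\eta\sim m$ is independent of $(W,B)$. For each path of $B$ this is a McKean–Vlasov equation with Lipschitz drift, so it has a unique solution.

**Definition 2.1.** A continuous function $u$ is an *$L$-Lipschitz solution* of (2.1) if
$$|u(t,x,m)-u(t,x',m')|\le L\big(|x-x'|+W_2(m,m')\big)$$
and, for all $(t,x,m)$,
$$u(t,x,m)=\mathbb E\Big[g\big(X_T(x),z(X_T(x),m_T)\big)+\int_t^Tf^u(r,X_r(x),m_r)\,dr\Big].\tag{2.3}$$

This is the decoupling field of [6, 8]; see also [9]. By Itô's formula, it includes classical solutions with bounded derivatives. A Lipschitz solution is unique and exists for as long as its Lipschitz constant stays bounded (Lemma A.1).

### 2.2 Algorithms and neural operators

**Algorithms.** An algorithm receives $t$, $x$ and independent samples from $m$. Each of the following costs one unit:

- a sample from $m$, a uniform variable, or a standard Gaussian vector;
- an evaluation of $b$, $f$, $g$ or $\varphi$;
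- an elementary scalar operation, an addition or scaling of vectors, or a multiplication by $\sigma$ or $\sigma_0$.

**Neural operators.** We use feedforward ReLU networks, whose size is their number of parameters. A measure enters as a point cloud $\mathbf y=(y_1,\dots,y_N)$, which plays the role of the sensor values. We write $m_{\mathbf y}=\frac1N\sum_i\delta_{y_i}$.

## 3 General results

**Assumption 3.1.** The functions $b,f,g,\varphi$ are bounded by $L$ and $L$-Lipschitz, and (2.1) has an $L$-Lipschitz solution $u$ on $[0,T]$.

### 3.1 Estimates for a multilevel scheme

Picard iteration between the forward equation (2.2) and the backward equation (2.3) can diverge on long horizons. We instead evaluate $u$ along a characteristic by restarting the whole problem from the current approximate population. The difficulty is that a cheap recursive call then inherits a population that is expensive to sample. We resolve this by passing a hierarchy of coupled approximations of the population to each call.

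Fix an integer $M\ge64$ and $\lambda>0$, and set
$$\rho=2/\sqrt M,\qquad o(t)=\lceil\lambda(T-t)\rceil .$$
For random quantities $Q_0,Q_1,\dots$, with $Q_{-1}=0$, the multilevel estimator [10, 11] is
$$\mathsf{ML}_n(Q_\bullet)=\sum_{\ell=0}^n\frac1{M^{n-\ell}}\sum_{j=1}^{M^{n-\ell}}\big(Q_\ell^{(\ell,j)}-Q_{\ell-1}^{(\ell,j)}\big).$$

**Fields.** Let $w=(w^1,w^2,\dots)$ be a sequence of independent Brownian motions. A *field* is a function $\zeta(y,w)$ of $y\in\mathbb R^d$ and of finitely many values of $w$. It is generated at random and stored as a program. We suppress $w$, so $\zeta'\circ\zeta$ means $\zeta'(\zeta(y,w),w)$.

A *fresh noise* is $Y=\sigma w^i+\sigma_0B$, with a previously unused index $i$ and a newly drawn Brownian motion $B$. The values of $B$ are stored in the program, while $w^i$ remains an argument.

**Populations.** A *label* is a pair $\omega=(y,w)$, where $y$ is drawn from the input measure $m$ independently of $w$. A *population* is a sequence $\xi=(\xi_k)_{k\ge0}$ of $\mathbb R^d$-valued fields that is eventually equal to a field $\xi_\infty$. It represents the measure $[\xi]$, the law of $\xi_\infty(\omega)$ with the program held fixed.

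**The recursion.** Distinct calls use independent randomness, apart from the arguments that they share.

1. *Interaction.* With a new label $\omega$ for each summand $(\ell,j)$, set
$$\hat z_n[\xi](x)=\mathsf{ML}_n\big(\varphi(x,\xi_\bullet(\omega))\big).$$
The sampled points $\xi_k(\omega)$ are computed once and stored.

2. *Advance from $t$ to $r$ at level $\ell$, with noise $Y$.* For $j=0,\dots,\ell$, call the procedure $\hat I_j=(\hat I_j^b,\hat I_j^f)=\hat I_j[t,r,\xi,Y]$ of item 4, and put $\hat X_j(y)=y+Y_r-Y_t+\hat I_j^b(y)$. The new population is
$$\xi_k'=\hat X_j\circ\xi_j,\qquad j=\min\{\ell,\;k+o(t)-o(r)\}.\tag{3.1}$$

3. *Integrand and payoff.* After its own advance from $t$ to $r$ at level $\ell$, define
$$\hat h_\ell[t,r,\xi,Y]=h\big(\hat X_\ell,\;\hat u_\ell[r,\xi']\circ\hat X_\ell,\;\hat z_\ell[\xi']\circ\hat X_\ell\big).$$
After its own advance from $t$ to $T$ at level $\ell$, define
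$$\hat v_\ell[t,\xi,Y]=g\big(\hat X_\ell,\;\hat z_\ell[\xi']\circ\hat X_\ell\big)+\hat I_\ell^f .$$

4. *Time integral and solution.* Set $\hat I_0=0$ and
$$\hat I_{n+1}[t,s,\xi,Y]=(s-t)\,\mathsf{ML}_n\big(\hat h_\bullet[t,r,\xi,Y]\big),\qquad \hat u_n[t,\xi]=\mathsf{ML}_n\big(\hat v_\bullet[t,\xi,Y]\big).$$
In $\hat I_{n+1}$, each summand draws its own uniform time $r\in[t,s]$, and all summands share $Y$. In $\hat u_n$, each summand has its own fresh noise $Y$.

The recursion terminates, because $\hat I_{n+1}$ uses only levels up to $n$. The output is $\hat u_n[t,\xi^0](x,w)$ for one independent draw of $w$, where $\xi^0_k(y,w)=y$ for all $k$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\delta>0$. There are $M,\lambda,C$, depending only on $L,T,\delta$, with the following property. For every $\varepsilon\in(0,1)$ there is a level $n$ such that, for all $(t,x,m)$,*
$$\big\|\hat u_n[t,\xi^0](x)-u(t,x,m)\big\|\le\varepsilon,$$
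*and the total cost is at most $C\varepsilon^{-2-\delta}$. This remains true if $b,f,g,\varphi$ are replaced in the scheme by measurable functions within uniform distance $\varepsilon/C$.*

*Proof sketch* (details in **SM** B.1). The error of $\hat I_{n+1}$ is controlled by a time integral of earlier errors. The integrand contains the position error accumulated since $t$ and the error of a restarted problem. We absorb the first with a weight that grows forward in time, and the second with a much steeper weight that grows backward in time. The index shift in (3.1) matches the second weight. Stability comes from the Lipschitz constant of the exact solution; the approximations need not be Lipschitz. ∎

**Remark 3.3.** Only the Lipschitz constants need to be dimension-free. If $b,f,g,\varphi$ are bounded by $RL$ with $R\ge1$, dividing $x,u,z$ by $R$ gives the cost $C(R/\varepsilon)^{2+\delta}$.

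### 3.2 Estimates for operator learning

Consider problems indexed by $d$ that satisfy Assumption 3.1 with the same $L$ and $T$. Let $D=[0,1]^d$.

**Assumption 3.4.** There is $\nu\ge1$ such that $q,d_z,|\sigma|,|\sigma_0|\le\nu d^\nu$. For all $R\ge1$ and $\eta\in(0,1)$, each of $b,f,g,\varphi$ can be approximated within $\eta$, on the cube with coordinates in $[-R,R]$, by a ReLU network whose size and parameters are bounded by $\nu(dR/\eta)^\nu$.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.4 there is $C=C(L,T,\nu)$ such that, for all $d,N\in\mathbb N$, $t\in[0,T]$ and $\varepsilon\in(0,1)$, some ReLU network $\Phi$ of size at most $C(dN/\varepsilon)^C$ satisfies*
$$\sup_{x\in D,\ \mathbf y\in D^N}|\Phi(x,\mathbf y)-u(t,x,m_{\mathbf y})|\le\varepsilon.\tag{3.2}$$
*For $N=\lceil C\varepsilon^{-5}\rceil$ its size is polynomial in $d$ and $1/\varepsilon$, and for every probability measure $m$ on $D$ and every $x\in D$,*
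$$\Big(\mathbb E_{\mathbf y\sim m^{\otimes N}}|\Phi(x,\mathbf y)-u(t,x,m)|^2\Big)^{1/2}\le2\varepsilon.\tag{3.3}$$

*Proof sketch* (details in **SM** B.2). Freezing the randomness turns the scheme into a network. A median of polynomially many copies is accurate at all inputs. Since the scheme reads few samples, it can hardly distinguish $m$ from a large empirical measure, which gives (3.3). ∎

## 4 Applications

### 4.1 Overcoming the curse of dimensionality for mean field games

An agent controls $dX_s=\alpha_s\,ds+\sigma\,dW_s+\sigma_0\,dB_s$ from $X_t=x$, using a bounded progressively measurable control $\alpha$. Given a flow $(m_s)$ adapted to the common noise $B$, the cost is
$$J(\alpha;m_\cdot)=\mathbb E\Big[\int_t^T\big(\mathsf L(X_s,\alpha_s)+F(X_s,m_s)\big)ds+G(X_T,m_T)\Big],\qquad \mathsf L(x,\alpha)=\sup_p\{-\alpha\cdot p-H(x,p)\}.$$
In equilibrium, $m_s$ is the conditional law of an optimally controlled agent. The value solves the master equation
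$$\partial_tU+\mathcal AU-H(x,\nabla_xU)-\int\nabla_pH\big(y,\nabla_xU(t,y,m)\big)\cdot D_mU\,m(dy)+F=0,\qquad U(T)=G.\tag{4.1}$$

**Setting 4.1.** The Hamiltonian $H$ is $C^2$ and uniformly convex in $p$. The quantities $|D^2H|$, $|\nabla_xH|$, $|H(\cdot,0)|$ and $|\nabla_pH(\cdot,0)|$ are at most $L$. Each of $F,\nabla_xF,G,\nabla_xG$ has the form $\psi(x,z(x,m))$, with $\psi$ and $\varphi$ bounded by $L$ and $L$-Lipschitz. The matrix $\sigma_0$ is arbitrary.

We consider the two standard monotonicity conditions. Each is imposed on both $F$ and $G$.

- **(M1) Lasry–Lions monotonicity.** The matrix $\sigma$ is invertible with $|\sigma^{-1}|\le L$, and
$$\int\big(F(x,m)-F(x,m')\big)(m-m')(dx)\ge0\quad\text{for all }m,m'.$$
- **(M2) Displacement monotonicity.** The matrix $\sigma$ is arbitrary, $H=|p|^2/2$, $F$ is convex in $x$, and for every pair $(\eta,\eta')$ with marginals $m,m'$,
$$\mathbb E\big[(\nabla_xF(\eta,m)-\nabla_xF(\eta',m'))\cdot(\eta-\eta')\big]\ge0.$$

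For example, take $H=|p|^2/2$, $\sigma=I$ and $F=G=\int e^{-|x-y|^2/\ell^2}m(dy)$ with any $\ell\ge1$. This crowd-aversion game satisfies Setting 4.1 and (M1) with an absolute constant $L$.

Formally, $u=(U,P)$ with $P=\nabla_xU$ solves (2.1) for
$$b=-\nabla_pH,\qquad f=\big(F-H+p\cdot\nabla_pH,\ \nabla_xF-\nabla_xH\big),\qquad g=(G,\nabla_xG).\tag{4.2}$$
In (4.2) we take $p$ to be the projection of $P$ onto the ball of radius $L(1+2T)$. This makes the coefficients bounded and Lipschitz, with constants depending only on $L,T$. By (2.3), every Lipschitz solution has $|P|\le L(1+2T)$, so the projection is inactive.

**Theorem 4.2.** *Assume Setting 4.1 and either (M1) or (M2). For every $T>0$, the system with coefficients (4.2) has a unique Lipschitz solution $(U,\nabla_xU)$, and its Lipschitz constant depends only on $L$ and $T$. The feedback $-\nabla_pH(x,\nabla_xU)$ is an equilibrium with value $U$.*

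*Consequently, the value and the equilibrium feedback can be evaluated at any $(t,x,m)$, with root mean square error $\varepsilon$, at cost $C(L,T,\delta)\,\varepsilon^{-2-\delta}$. If the coefficients (4.2) satisfy Assumption 3.4, then Theorem 3.5 applies to $(U,\nabla_xU)$.*

*Proof sketch* (details in **SM** C). Existence theory under these conditions is well developed [5, 6, 12, 13]. What we need is a bound independent of $d$ and $\sigma_0$. Under (M1) we replace Schauder estimates by Girsanov's theorem and Pinsker's inequality. Under (M2) the usual energy identity suffices. ∎

### 4.2 Lower bounds

**Proposition 4.3.**

*(i) There is a game satisfying both (M1) and (M2) for which root mean square error $\varepsilon$, uniformly in $m$, requires at least $c\varepsilon^{-2}$ samples for small $\varepsilon$.*

*(ii) In Setting 4.1 alone, with $T=1$ and an absolute $L$, computing the value with root mean square error $1/10$ requires at least $ce^{cd}$ coefficient evaluations in the worst case.*

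*Proof.* Both arguments are classical in type. Take $H=|p|^2/2$, $F=0$ and $\sigma_0=0$.

(i) Let $\sigma=I$ and $G(x,m)=\int\cos y_1\,m(dy)$. Then $U(0,x,m)=e^{-T/2}\int\cos y_1\,m(dy)$. For $m=\theta\delta_0+(1-\theta)\delta_{\pi e_1}$, computing $U$ amounts to estimating the Bernoulli parameter $\theta$.

(ii) Let $\sigma=0$. Choose $e^{cd}$ unit vectors $v$ at mutual distance at least $1$. Let $\chi$ be a radial bump with a fixed smooth profile, $\chi(0)=1$, and support in the open ball of radius $1/2$. The value at $(t,x)=(0,0)$ is $0$ for $G=0$, and at most $-1/2$ for $G=-\chi(\cdot-v)$. When run on $G=0$, an algorithm with $K$ evaluations visits one of these disjoint balls with probability at most $Ke^{-cd}$. By Chebyshev's inequality, the required accuracy forces each of these probabilities to exceed $1/2$. ∎

## 5 Related work and discussion

Our scheme builds on multilevel Monte Carlo [10, 11] and multilevel Picard iteration [14, 15]. The latter overcomes the CoD for semilinear equations, including gradient-dependent ones [16, 17], and for forward McKean–Vlasov equations [18]. The randomized time integral in $\hat I_n$ follows [18], and the conversion of a Monte Carlo scheme into a network follows [19, 20]. In those works, the dynamics of a population do not depend on the solution of a backward equation.

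Restarting a forward–backward solver from the current law, with stability supplied by the exact decoupling field, is an idea of Chassagneux, Crisan and Delarue [21]. It rests on the continuation argument of [8]. Their tree algorithm has a cost exponential in the number of time steps. Bertucci and Cecchin [22] prove convergence rates for finite-state discretizations of the master equation, whose dimension grows as the mesh is refined. Neural methods for finite-state master equations are analysed in [23]. The new ingredients here are the multilevel form of the restart, the two weights that make it converge on any horizon, and the shifted hierarchy (3.1) that gives the optimal exponent.

Our results have several limitations. The constant in Theorem 3.2 is at least doubly exponential in its parameters, so the theorem determines a complexity exponent and does not yet give a practical solver. The noise is additive, and the interaction is nonlocal and of the form $z(x,m)$. Theorem 3.5 bounds the approximation error of networks built from the coefficients, without solution data. It does not bound their strong PDE residual or the error of gradient-based training. Controlled diffusion, local couplings and constants polynomial in $T$ are left open.

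# Supplementary material

## A Notation and preliminaries

Let $\mathsf d(m,m')$ be the supremum of $\int\psi\,d(m-m')$ over $1$-Lipschitz functions $\psi$ with $|\psi|\le1$. Then $\mathsf d\le\min\{W_2,2\,\mathrm{TV}\}$. Testing against unit vectors gives
$$|z(x,m)-z(x',m')|\le L\big(|x-x'|+\mathsf d(m,m')\big).\tag{A.1}$$

Uniqueness in (2.2) and independence of Brownian increments give the *flow property*: $u(s,X_s,m_s)$ is the conditional expectation, given the past up to time $s$, of the part of the payoff in (2.3) collected after $s$.

**Lemma A.1.** *Let $b,f,\varphi$ be bounded by $L$ and $L$-Lipschitz. For a bounded terminal condition that is $K$-Lipschitz in $(x,m)$, a Lipschitz solution exists on an interval whose length depends only on $K$ and $L$. Lipschitz solutions are unique, and solutions on adjacent intervals can be joined.*

*Proof.* On $[T-\theta,T]$, consider the bounded continuous functions $v$ that are $(K+1)$-Lipschitz in $(x,m)$. They form a complete space under the supremum norm. Let $\Psi v$ be the right side of (2.3), with $v$ in place of $u$ in both (2.2) and (2.3). It is bounded and continuous.

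Let $C=C(K,L)$ and $\theta\le1$. Synchronous coupling and Gronwall's inequality show that $|X_s-X_s'|+W_2(m_s,m_s')$ grows by a factor of at most $1+C\theta$. They also show that replacing $v$ by $v'$ moves the characteristics by at most $C\theta\sup|v-v'|$. Hence
$$\operatorname{Lip}(\Psi v)\le K+C\theta,\qquad\sup|\Psi v-\Psi v'|\le C\theta\sup|v-v'|.$$
For small $\theta$, $\Psi$ is a contraction of this space. The second estimate, applied on successive short intervals, gives uniqueness. Joining follows from the flow property. ∎

**Lemma A.2.** *Suppose $\|Q\|\le\gamma$ and $\|Q_\ell-Q\|\le\gamma\rho^\ell$ for $\ell\le n$. Suppose that, given a $\sigma$-field $\mathcal F$, the summands of $\mathsf{ML}_n(Q_\bullet)$ are independent and those of level $\ell$ have the conditional law of $Q_\ell-Q_{\ell-1}$. Then*
$$\|\mathsf{ML}_n(Q_\bullet)-\mathbb E[Q\mid\mathcal F]\|\le(3+2/\rho)\,\gamma\rho^n.$$

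*Proof.* The conditional mean telescopes to $\mathbb E[Q_n\mid\mathcal F]$, so the bias is at most $\gamma\rho^n$. For every $\ell\ge0$ we have $\|Q_\ell-Q_{\ell-1}\|\le(1+1/\rho)\gamma\rho^\ell$. The centered contribution of level $\ell$ therefore has norm at most
$$M^{-(n-\ell)/2}(1+1/\rho)\gamma\rho^\ell=2^{-(n-\ell)}(1+1/\rho)\gamma\rho^n.$$
Sum over $\ell$. ∎

## B Additional material for Section 3

### B.1 Proof of Theorem 3.2

Let $n_*$ be the top level. We allow an error of at most $\rho^{n_*}$ in every coefficient evaluation. Put
$$\tau_k(t)=\rho^{\,k-o(t)}.$$
The coefficient error is then at most $\tau_k(t)$ for all $k\le n_*$ and all $t$. In Steps 1–4, $C$ depends only on $L,T,M$. In particular, it does not depend on $\lambda$ or on the parameter $\mu\ge2L$ introduced below.

**Step 1: the induction statement.** For $\kappa\ge1$, call a random population $\xi$ *$\kappa$-admissible at time $t$* if, for an independent label $\omega$,
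$$\|\xi_k(\omega)-\xi_\infty(\omega)\|\le\kappa\tau_k(t)\quad\text{for all }k.$$

An *input* of a call is such a population together with a random point $y$. The pair $(\xi,y)$ may have any joint law. It must be independent of the noise $Y$ of the call, of the random draws inside the call, and of the coordinates of $w$ allocated inside the call. The programs in $\xi$ must not read those coordinates or the coordinate used by $Y$. All calls in the scheme meet these requirements.

Let $X_r$ and $m_r$ be the exact characteristics from $(t,[\xi])$ with noise $Y$, and set
$$I_s(y)=\int_t^sh^u(r,X_r(y),m_r)\,dr.$$
By Gronwall's inequality, $y\mapsto X_r(y)$ is pathwise $C$-Lipschitz. We prove that for every input, every $s\in[t,T]$ and every $n\le n_*$,
$$\big\|\hat I_n[t,s,\xi,Y](y)-I_s(y)\big\|\le\kappa\,e^{\mu(s-t)}\,\tau_n(t).\tag{$P_n$}$$
The case $n=0$ holds because $|I_s|\le2L(s-t)\le e^{\mu(s-t)}$ and $\tau_0\ge1$.

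The interaction estimate needs no induction. Apply Lemma A.2 with $\mathcal F=\sigma(\xi,y)$, $Q=\varphi(y,\xi_\infty(\omega))$ and $\gamma=C\kappa\rho^{-o(t)}$. This gives
$$\big\|\hat z_\ell[\xi](y)-z(y,[\xi])\big\|\le C\kappa\tau_\ell(t).\tag{B.1}$$

Now assume $(P_0),\dots,(P_n)$, and let $\ell\le n$.

**Step 2: an advance preserves admissibility.** Consider an advance from $t$ to $r$ at level $\ell$. For $j\le\ell$, apply $(P_j)$ with $y=\xi_j(\omega)$, taking $w$ to be the path component of the label $\omega$. This is an input, since $\xi_j$ reads only previously allocated coordinates. The Lipschitz bound for $X_r$ gives
$$\begin{aligned}\|\hat X_j\circ\xi_j(\omega)-X_r\circ\xi_\infty(\omega)\|&\le\|(\hat X_j-X_r)\circ\xi_j(\omega)\|+C\|\xi_j(\omega)-\xi_\infty(\omega)\|\\&\le C\kappa e^{\mu(r-t)}\tau_j(t).\end{aligned}\tag{B.2}$$
With the programs and $B$ held fixed, $X_r\circ\xi_\infty(\omega)$ has law $m_r$. Since $\xi'_\infty=\hat X_\ell\circ\xi_\ell$, it follows that
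$$\|W_2([\xi'],m_r)\|\le C\kappa e^{\mu(r-t)}\tau_\ell(t).\tag{B.3}$$

Fix $k$, and let $j$ be the index in (3.1). If $j=\ell$, then $\xi_k'=\xi'_\infty$. Otherwise $j=k+o(t)-o(r)$, so $\tau_\ell(t)\le\tau_j(t)=\tau_k(r)$. Using (B.2) at $j$ and at $\ell$, we conclude that
$$\xi'\text{ is }Ce^{\mu T}\kappa\text{-admissible at time }r.\tag{B.4}$$

**Step 3: error of the solution estimator.** Let $v(y)$ be the exact payoff inside the expectation in (2.3), started from $(t,y,[\xi])$. Combine $(P_\ell)$, (A.1) and (B.3) at $r=T$ with (B.1) for the input $(\xi',\hat X_\ell(y))$. Since $\tau_\ell(T)\le\tau_\ell(t)$,
$$\|\hat v_\ell[t,\xi,Y](y)-v(y)\|\le Ce^{\mu T}\kappa\tau_\ell(t).$$
The same bound holds at each lower level. Given $(\xi,y)$, the summands of $\hat u_\ell$ are independent, because they use independent draws and disjoint coordinates of $w$. Also $\mathbb E[v(y)\mid\xi,y]=u(t,y,[\xi])$. Lemma A.2 gives, for every input at every time $t$,
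$$\big\|\hat u_\ell[t,\xi](y)-u(t,y,[\xi])\big\|\le Ce^{\mu T}\kappa\tau_\ell(t).\tag{B.5}$$

**Step 4: closing the induction.** Fix $r\in[t,s]$. Apply (B.1) and (B.5) at time $r$ to the input $(\xi',\hat X_\ell(y))$, using (B.4). Then use $(P_\ell)$, (B.3) and the Lipschitz continuity of $u$, $z$ and $h$. We obtain
$$\big\|\hat h_\ell[t,r,\xi,Y](y)-h^u(r,X_r(y),m_r)\big\|\le C\kappa\big(e^{\mu(r-t)}\tau_\ell(t)+e^{2\mu T}\tau_\ell(r)\big).\tag{B.6}$$
Since $o(t)-o(r)\ge\lambda(r-t)-1$ and $\rho\le1/2$,
$$\tau_\ell(r)\le\rho^{-1}2^{-\lambda(r-t)}\tau_\ell(t).$$

Now let $r$ be uniform on $[t,s]$. Put $Q=(s-t)h^u(r,X_r(y),m_r)$ and $Q_\ell=(s-t)\hat h_\ell[t,r,\xi,Y](y)$. Squaring (B.6) and integrating in $r$ gives $\|Q_\ell-Q\|\le\gamma\rho^\ell$, where
$$\gamma=C\kappa\rho^{-o(t)}e^{\mu(s-t)}\big(\mu^{-1/2}+e^{2\mu T}\lambda^{-1/2}\big).$$
We also have $\|Q\|\le C\sqrt{s-t}\le C\mu^{-1/2}e^{\mu(s-t)}\le\gamma$.

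Given $\mathcal F=\sigma(\xi,y,Y)$, the summands of $\hat I_{n+1}$ are independent, and $\mathbb E[Q\mid\mathcal F]=I_s(y)$. By Lemma A.2 there is $C_*=C_*(L,T,M)$ such that
$$\|\hat I_{n+1}(y)-I_s(y)\|\le C_*\big(\mu^{-1/2}+e^{2\mu T}\lambda^{-1/2}\big)\,\kappa e^{\mu(s-t)}\tau_{n+1}(t).$$
Choose first $\mu=\max\{2L,4C_*^2\}$ and then $\lambda=4C_*^2e^{4\mu T}$. This proves $(P_{n+1})$.

From now on, constants may also depend on these values of $\mu$ and $\lambda$. The population $\xi^0$ is $1$-admissible and $[\xi^0]=m$. Hence (B.5) gives
$$\|\hat u_{n_*}[t,\xi^0](x)-u(t,x,m)\|\le C\rho^{n_*}.\tag{B.7}$$

**Step 5: cost estimate.** For the moment, count each requested Brownian value as one unit. Suppose nonnegative numbers satisfy $c_0^I\le K$ and
$$\begin{aligned}c^v_\ell&\le\sum_{j\le\ell}c_j^I+K(2M)^\ell,&c_\ell^u&\le2\sum_{j\le\ell}M^{\ell-j}c_j^v,\\c_\ell^h&\le\sum_{j\le\ell}c_j^I+c_\ell^u+K(2M)^\ell,&c^I_{\ell+1}&\le2\sum_{j\le\ell}M^{\ell-j}c_j^h.\end{aligned}\tag{B.8}$$
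By induction, $c_\ell^I,c_\ell^v,c_\ell^u,c_\ell^h$ are at most $1,3,12,15$ times $K(2M)^\ell$, respectively. The last step uses $60\le2M$.

*Evaluating a stored field.* The field $\hat z_\ell$ contains at most $CM^\ell$ stored points, so evaluating it does not involve the population. The evaluation costs therefore satisfy (B.8) with $K=C$. Every field of level $\ell$ can be evaluated at cost $C(2M)^\ell$.

*Sampling a population.* Each nested advance has a strictly smaller level than the preceding one. Hence every population field $\xi_k$ is a composition of at most $n_*+1$ fields $\hat X_j$. If $\xi$ occurs at time $t$, induction using (3.1) shows that all these fields have
$$j\le k+o(0)-o(t)\le k+o(0).$$
The shifts telescope, so one evaluation of $\xi_k$ costs at most $C(n_*+1)(2M)^k$.

*Constructing a field.* Constructing $\hat z_\ell[\xi]$ costs at most
$$C(n_*+1)\sum_{k\le\ell}M^{\ell-k}(2M)^k\le C(n_*+1)(2M)^\ell.$$
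Subprograms are shared by reference. The construction costs thus satisfy (B.8) with $K=C(n_*+1)$.

Brownian values are generated on demand by Gaussian increments and Brownian bridges. Locating the neighboring stored times in a balanced search tree costs a further factor $C(n_*+1)$. The total cost is at most $C(n_*+1)^2(2M)^{n_*}$.

Take the least $n_*$ for which (B.7) is at most $\varepsilon$. Then $\rho^{n_*}\ge\varepsilon/C$, which gives the stated tolerance for the coefficients, and
$$(2M)^{n_*}\le C\varepsilon^{-2\ln(2M)/\ln(M/4)}.$$
Choose $M$ so large that this exponent is less than $2+\delta$. The factor $(n_*+1)^2$ is then absorbed. ∎

### B.2 Proof of Theorem 3.5

Here "polynomial" means at most $C(dN/\varepsilon)^C$, with $C=C(L,T,\nu)$.

**Step 1: construction.** Run the scheme for $m_{\mathbf y}$ with $\delta=1$ and accuracy $\varepsilon'=\varepsilon/(8\sqrt q)$. A sample from $m_{\mathbf y}$ is obtained by drawing a uniform index. Neither the random draws nor the sequence of instructions depends on $(x,\mathbf y)$.

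There are polynomially many noise increments, each with polynomial second moment. By Markov's inequality, they are all polynomially bounded on an event $E$ of probability at least $15/16$.

If the coefficient values are bounded by $L+1$, then the values of $\hat z_\ell$, $\hat I_\ell$ and $\hat u_\ell$ are bounded by $C(n_*+1)^2$. Each position is a point of $D$ plus $O(n_*+1)$ noise increments and values of $\hat I^b$. On $E$, all coefficient arguments therefore lie in a cube of polynomial size, for every input.

On that cube, replace the coefficients by the networks of Assumption 3.4 with accuracy $\varepsilon'/C$. Outside it, leave them unchanged. Theorem 3.2 still applies. For fixed draws in $E$, the output is a ReLU network in $(x,\mathbf y)$ with polynomial size and parameters. Intermediate values are carried between layers by $a=a_+-(-a)_+$. For draws outside $E$, use the zero network.

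**Step 2: error and size estimate.** By Chebyshev's inequality, at each input this random network has error at most $4\varepsilon'$ with probability at least $7/8$. Every realization is $e^K$-Lipschitz for some polynomial $K$.

Choose an $\varepsilon e^{-K'}$-net of $D^{N+1}$, with $K'$ a sufficiently large polynomial. The logarithm of its cardinality is polynomial. Take the coordinatewise median of an odd, polynomial number of independent copies. By Hoeffding's inequality and a union bound, some realization has error at most $4\sqrt q\,\varepsilon'=\varepsilon/2$ at every point of the net.

The median is $\sqrt q\,e^K$-Lipschitz, and $(x,\mathbf y)\mapsto u(t,x,m_{\mathbf y})$ is $2L$-Lipschitz. This proves (3.2). Minima and maxima are ReLU operations, so a sorting network computes the median with polynomial size.

**Step 3: general measures.** Let $\hat u$ be the exact-coefficient scheme with accuracy $\varepsilon/3$ and $\delta=1/2$. It uses at most $S\le C\varepsilon^{-5/2}$ samples.

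Draw $\mathbf y\sim m^{\otimes N}$ with $N\ge S^2$, and run $\hat u$ on $m_{\mathbf y}$ using $S$ uniform indices. Let $E'$ be the event that the indices are distinct. It is independent of $\mathbf y$ and has probability at least $1/2$. Given $E'$, the selected points are independent samples from $m$. Applying Theorem 3.2 to $m_{\mathbf y}$ and to $m$ gives
$$\tfrac12\mathbb E|u(t,x,m_{\mathbf y})-u(t,x,m)|^2\le2\mathbb E|\hat u-u(t,x,m_{\mathbf y})|^2+2\mathbb E\big[\mathbf 1_{E'}|\hat u-u(t,x,m)|^2\big]\le\tfrac49\varepsilon^2.$$
Together with (3.2), this proves (3.3). ∎

## C Additional material for Section 4

Let $u=(U,P)$ be a Lipschitz solution for the coefficients (4.2) on an interval $[t_0,T]$. Along the flow from $(t,m)$, write
$$P_s(x)=P(s,x,m_s),\qquad\beta_s(x)=-\nabla_pH(x,P_s(x)).$$

### C.1 Auxiliary result

**Lemma C.1.** *We have $P=\nabla_xU$. The feedback $\beta$ has cost $U(t,x,m)$, and every bounded control $\alpha$, with state $X$ started from $x$, satisfies*
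$$J(\alpha;m_\cdot)-U(t,x,m)\ge\frac1{2L}\,\mathbb E\int_t^T|\alpha_s-\beta_s(X_s)|^2ds.\tag{C.1}$$

*Proof.* Implicit constants in this proof may depend on all data and on $u$. The function $\mathsf L$ has bounded second derivatives and is $1/L$-strongly convex in $\alpha$. At $\alpha=-\nabla_pH(x,p)$, Legendre duality gives
$$\mathsf L=p\cdot\nabla_pH-H,\qquad\nabla_\alpha\mathsf L=-p,\qquad\nabla_x\mathsf L=-\nabla_xH.$$
Hence the first component of (2.3) says that $\beta$ has cost $U$.

Compare the characteristics from $x$ and $x+v$. The differences $\Delta X_s$ and $\Delta\alpha_s$ of their states and controls are pathwise $O(|v|)$, and $\Delta X_s=v+\int_t^s\Delta\alpha_r\,dr$. Taylor expansion along the first characteristic gives
$$U(t,x+v,m)-U(t,x,m)=\mathbb E\Big[\nabla_xG\cdot\Delta X_T+\int_t^T\big((\nabla_xF-\nabla_xH)\cdot\Delta X_s-P_s\cdot\Delta\alpha_s\big)ds\Big]+O(|v|^2).$$
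By Fubini's theorem and the flow property for $P$, the terms containing $\Delta\alpha$ cancel. What remains is $P(t,x,m)\cdot v+O(|v|^2)$. So $P=\nabla_xU$.

For a bounded control $\alpha$, set
$$\Theta(s)=\mathbb E\Big[\int_t^s\big(\mathsf L(X_r,\alpha_r)+F(X_r,m_r)\big)dr+U(s,X_s,m_s)\Big].$$
Then $\Theta(t)=U(t,x,m)$ and $\Theta(T)=J(\alpha;m_\cdot)$. On $[s,s+\theta]$, the state $X$ stays within $O(\theta)$ of the characteristic started from $X_s$. The flow property for $U$ and the Lipschitz continuity of $\nabla_xU$ give
$$\Theta(s+\theta)-\Theta(s)=\mathbb E\int_s^{s+\theta}\Big[\mathsf L(X_r,\alpha_r)-\mathsf L(X_r,\beta_r(X_r))+P_{s+\theta}(X_{s+\theta})\cdot(\alpha_r-\beta_r(X_r))\Big]dr+O(\theta^2).$$
Sum over a partition and let its mesh tend to zero. Since $r\mapsto P_r(X_r)$ is bounded and continuous, the integrand converges to the Bregman remainder of $\mathsf L(X_r,\cdot)$ at $\beta_r(X_r)$. Strong convexity gives (C.1). ∎

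### C.2 Proof of Theorem 4.2

By Lemma A.1, it suffices to bound the Lipschitz constant of $u$ independently of $t_0$. Lemma C.1 then gives the equilibrium property, and Theorems 3.2 and 3.5 give the remaining statements. Below, $C$ depends only on $L$ and $T$.

Fix $t,m,m'$. Let $m_s,m_s'$ be the two flows with the same common noise, let $\beta,\beta'$ be their feedbacks, and put $\vartheta=W_2(m,m')$.

**Step 1: comparison of solutions under (M1).** Fix $v\in\mathbb R^d$ and set
$$\mathcal D_s=\sup_x|u(s,x,m_s)-u(s,x+v,m_s')|,\qquad\Gamma_s=|v|+\mathsf d(m_s,m_s').$$
Let $X$ and $X'$ be the characteristics from $(s,x,m_s)$ and $(s,x+v,m_s')$. Given $B$, the processes $X$ and $X'-v$ have the same starting point and the same noise. By (A.1), their drift functions differ uniformly by at most $C(\Gamma_r+\mathcal D_r)$. Since $|\sigma^{-1}|\le L$, Girsanov's theorem and Pinsker's inequality bound the total variation distance between their conditional path laws by
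$$C\Big(\int_s^T(\Gamma_r+\mathcal D_r)^2dr\Big)^{1/2}.$$

Regard the payoffs in (2.3) as functions of the paths $X$ and $X'-v$. They are bounded by $C$. On any given path they differ by at most $C\Gamma_T+C\int_s^T(\Gamma_r+\mathcal D_r)\,dr$.

Take the conditional expectation given $B$ up to time $s$, and then the supremum in $x$. Squaring and taking expectations gives
$$\mathbb E\mathcal D_s^2\le C\sup_r\mathbb E\Gamma_r^2+C\int_s^T\mathbb E\mathcal D_r^2\,dr.$$
By Gronwall's inequality,
$$\mathcal D_t\le C\Big(|v|+\sup_s\|\mathsf d(m_s,m_s')\|\Big).\tag{C.2}$$
Taking $m=m'$ shows that $u$, and hence $\beta_s$, is $C$-Lipschitz in $x$.

**Step 2: comparison of flows under (M1).** Start $\tilde X$ and $X'$ from the same variable with law $m'$, using the feedbacks $\beta$ and $\beta'$ respectively. Let $\tilde m_s=\operatorname{Law}(\tilde X_s\mid B)$. Since $\beta_s$ is $C$-Lipschitz, $W_2(\tilde m_s,m_s)\le C\vartheta$. Put
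$$\mathcal E=\mathbb E\int_t^T|\beta_s'(X_s')-\beta_s(X_s')|^2ds.$$
Girsanov's theorem and Pinsker's inequality, applied given $B$, yield $\|\mathrm{TV}(m_s',\tilde m_s)\|\le C\sqrt{\mathcal E}$.

Against the flow $(m_s)$, the process $X'$ costs at least $\mathcal E/(2L)$ more than $\tilde X$, by Lemma C.1. Against $(m_s')$, the process $\tilde X$ costs at least as much as $X'$. Adding these inequalities cancels the terms in $\mathsf L$:
$$\frac{\mathcal E}{2L}\le\mathbb E\int_t^T\big\langle F(\cdot,m_s)-F(\cdot,m_s'),\,m_s'-\tilde m_s\big\rangle ds+\mathbb E\big\langle G(\cdot,m_T)-G(\cdot,m_T'),\,m_T'-\tilde m_T\big\rangle.$$
By monotonicity, the right side does not decrease if $F(\cdot,m_s')$ and $G(\cdot,m_T')$ are replaced by $F(\cdot,\tilde m_s)$ and $G(\cdot,\tilde m_T)$. The resulting differences are uniformly bounded by $C\vartheta$. Thus $\mathcal E\le C\vartheta\sqrt{\mathcal E}$, and
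$$\|\mathsf d(m_s,m_s')\|\le\|W_2(m_s,\tilde m_s)\|+2\|\mathrm{TV}(\tilde m_s,m_s')\|\le C\vartheta.$$
With (C.2), this proves the Lipschitz bound under (M1).

**Step 3: the case (M2).** Take characteristics $X,X'$ for the two flows, with the same noise. Let $\Delta$ denote differences between them, and let $p_s=P_s(X_s)$. Then $d\Delta X_s=-\Delta p_s\,ds$, and $\Delta p_s+\int_t^s\Delta(\nabla_xF)\,dr$ is a martingale. Consequently
$$A^2:=\mathbb E\int_t^T|\Delta p_s|^2ds=\mathbb E\Big[\Delta p_t\cdot\Delta X_t-\Delta(\nabla_xG)\cdot\Delta X_T-\int_t^T\Delta(\nabla_xF)\cdot\Delta X_s\,ds\Big],\tag{C.3}$$
and $\|\Delta X_s\|\le\|\Delta X_t\|+\sqrt T A$.

First start from an optimal coupling of $m$ and $m'$. Then $\|W_2(m_s,m_s')\|\le\|\Delta X_s\|$, and (2.3) gives $\|\Delta p_t\|\le C(\vartheta+A)$. Displacement monotonicity, applied given $B$, lets us drop the last two terms in (C.3). So $A^2\le C\vartheta(\vartheta+A)$. It follows that $A\le C\vartheta$ and $\|W_2(m_s,m_s')\|\le C\vartheta$.

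Next start from points $x,x'$, and put $\vartheta'=|x-x'|+\vartheta$. Convexity in $x$ gives
$$\Delta(\nabla_xF)\cdot\Delta X_s\ge-C\,W_2(m_s,m_s')\,|\Delta X_s|,$$
and likewise for $G$. Also $|\Delta p_t|\le C(\vartheta'+A)$. Hence (C.3) gives $A^2\le C\vartheta'(\vartheta'+A)$, so $A\le C\vartheta'$. Finally, (2.3) gives
$$|u(t,x,m)-u(t,x',m')|\le C(\vartheta'+A)\le C\big(|x-x'|+W_2(m,m')\big).$$
This completes the proof. ∎
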